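# What tolls can optimize for heterogeneous selfish users in multicommodity networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fleischer, Jain, and Mahdian showed that edge tolls can induce heterogeneous selfish users to minimize their average latency, or their average latency weighted by sensitivity to delay. We prove a converse. Fix any population with bounded sensitivities, and any monotone, lower semicontinuous objective that depends on the latencies of the individual users. Nonnegative tolls can optimize this objective in every multicommodity network if and only if it is a nondecreasing function of those two averages. For every other such objective we determine the exact worst-case loss of the best tolls.

Both results follow from one construction. Take any two finitely-valued assignments of latencies to users, the second smaller in both averages. We build a network in which some routing is at least as good for every user as the first, and yet, under any nonnegative tolls, all but an arbitrarily small fraction of the users fare no better than in the second. The network is large and has steep, piecewise linear latency functions. A variant covers subsidies and acyclic networks.

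We also give tight bounds for networks with $n$ vertices, allowing parallel edges. For the latency of the worst-off user, the worst-case loss is a factor of exactly $n-1$ whenever sensitivities are not all equal, even with one source and linear latencies. When sensitivities are all distinct, we find the exact factor for every symmetric norm.

## 1 Introduction

We ask which notions of social welfare can be attained by putting prices on the edges of a congested network. The users, or agents, are infinitesimal. Agent $a$ selects a path minimizing $\alpha(a)$ times its latency plus its toll, where $\alpha(a)$ is her sensitivity to latency. Everyone pays the same toll for the same edge.

For identical agents, marginal cost tolls minimize the average latency [3]. Cole, Dodis, and Roughgarden [5] showed that suitable tolls also exist for heterogeneous agents with a common source and destination. Fleischer, Jain, and Mahdian [8], Karakostas and Kolliopoulos [12], and Yang and Huang [17] treated multicommodity networks. The $\alpha$-weighted average latency can be minimized as well [7, 8, 17]. Guo and Yang [10] proved, for finitely many sensitivities, that every Pareto optimum of the two averages can be enforced; see [16] for a continuous model.

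The result of [8] is in one sense complete: tolls can minimize any nondecreasing function of the *congestion*, the vector of edge loads. However, the congestion does not determine who suffers the delay. It does not determine the median trip time, the number of late arrivals, or the latency of the worst-off agent. Maximum latency is listed among the applications in [8], and the version formalized there, the time needed by an emergency vehicle, is indeed a function of the congestion. The maximum over the agents themselves depends on the decomposition into paths [6].

We determine how far these positive results extend. Call the function that gives each agent's latency a *profile*. By the method of [8], for any flow there are tolls with an equilibrium that is no worse in either average (Theorem 3.1). Our main result, Theorem 4.1, says that *nothing more can be guaranteed*. If a profile $Y$ is smaller than a profile $X$ in both averages, then there is a network in which some flow has profile at most $X$, while every equilibrium under nonnegative tolls has profile at least $Y$ for all but an $\varepsilon$ fraction of the agents. This holds for any given population.

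The theorem reduces the worst case over all networks to an optimization problem with two linear constraints (Theorem 5.1). Among monotone, lower semicontinuous functions of the profile, the ones that nonnegative tolls always optimize are exactly the nondecreasing functions of the two averages. This is similar in spirit to Roberts' characterization of implementable choice rules [14], although the proofs are unrelated. Here are three consequences.

- There are networks in which everybody can arrive by a deadline, but under any nonnegative tolls 99% of the agents are late.
- Tolls give no finite approximation guarantee for the median latency.
- Weighting agents by $1$ or by $\alpha$ gives an objective that tolls optimize. Weighting them by $\sqrt\alpha$ gives a loss that can grow without bound with the spread of the sensitivities.

The networks behind these statements have many commodities and steep latency functions. In Section 6 we use small networks to find the exact loss in terms of the number $n$ of vertices, with parallel edges allowed. For maximum latency it is $n-1$ for every population that is not homogeneous, already with linear latencies. For populations with distinct sensitivities we find it for every symmetric norm; for the $L^p$ norm it is $(n-1)^{1-1/p}$.

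The closest negative results that we know concern a particular flow or equilibrium. Without tolls, the worst-case loss in maximum latency is $n-1$ for one commodity and exponential for two [13]. Basu et al. [2] show that a path whose edges all carry flow can be longer than every used path by a factor that is linear in $n$, and at most $n-1$. Our upper bound for norms extends their argument. Jalota et al. [11] use the linear program of [8] to enforce congestions all of whose decompositions are reasonably fair. Gemici et al. [9] study the effect of tolls on inequality of wealth. Our lower bounds must hold against every toll vector, including tolls that deliberately create queues in order to redirect the agents. Excluding those is the main difficulty.

## 2 Problem Statement and Preliminaries

We work in the continuous model of [8], but fix the agents before choosing the network. This lets one objective be evaluated on all networks.

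**Populations and networks.** The agents are the points of $(0,1]$ with Lebesgue measure, and sets of measure zero are ignored. A *population* is a nondecreasing function $\alpha:(0,1]\to(0,\infty)$. Step functions give the discrete model. We write $\alpha_{\min}=\inf\alpha$ and $\alpha_{\max}=\alpha(1)$. The population is *homogeneous* if $\alpha$ is constant almost everywhere. Unless stated otherwise, it is arbitrary and fixed.

A *network* $G$ consists of a finite directed graph, possibly with parallel edges, a continuous nondecreasing latency function $l_e\ge0$ for each edge, and a partition of the agents into finitely many measurable sets called *commodities*. Commodity $i$ has a source and a destination, joined by a nonempty set $\mathcal P_i$ of simple paths.

**Flows and tolls.** A *flow* $f$ measurably assigns to each agent $a$ a path $f(a)$ of her commodity. The *load* $f_e$ is the measure of the agents using $e$, and the vector of loads is the *congestion*. Given tolls $\tau_e$, put $l_p(f)=\sum_{e\in p}l_e(f_e)$ and $\tau_p=\sum_{e\in p}\tau_e$. The flow is a *Nash flow* for $\tau$ if $f(a)$ minimizes $\alpha(a)l_p(f)+\tau_p$ for almost every $a$. Tolls are nonnegative unless we say that they are *signed*.

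**Profiles.** A *profile* is a nonnegative measurable function on $(0,1]$ with finitely many values. The profile of a flow $f$ is $a\mapsto l_{f(a)}(f)$. For a profile $Z$ define

$$A(Z)=\int Z,\qquad B(Z)=\int\alpha Z,\qquad B_0(Z)=\int(\alpha-\alpha_{\min})Z .$$

We write $Y\preceq X$ if $A(Y)\le A(X)$ and $B(Y)\le B(X)$. The notation $Y\le X$ is pointwise.

**Objectives.** An *objective* is a map $W$ from profiles to $[0,\infty)$ with two properties:

- It is monotone: $W(Y)\le W(X)$ if $Y\le X$.
- It is lower semicontinuous: $W(Y)\le\liminf W(Z_j)$ if $Z_j\to Y$ in measure.

Examples are the maximum latency (the essential supremum), the $L^p$ norms, averages with bounded nonnegative weights, and the measure of $\{Z>t\}$ for a deadline $t$. Another is the median, defined as the least $t$ for which $\{Z>t\}$ has measure at most $1/2$.

Let $\mathrm{OPT}_W(G)$ be the infimum of $W$ over the profiles of all flows in $G$. Let $\mathrm{TOLL}_W(G)$ be the infimum over those flows that are Nash for some tolls. Thus the toll setter may choose the equilibrium, and a lower bound on $\mathrm{TOLL}_W$ applies to all equilibria. It also applies to tolls that vary with the congestion, since these can be frozen at their equilibrium values.

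FACT 2.1. *If $W$ is an objective and $c<W(Y)$, then there is $\varepsilon\in(0,1)$ such that $W(Z)>c$ whenever $Z\ge(1-\varepsilon)Y$ outside a set of measure at most $\varepsilon$.*

Indeed, counterexamples $Z_j$ for $\varepsilon=1/j$ would give profiles $\min(Z_j,Y)$ that have value at most $c$ and tend to $Y$ in measure.

## 3 Existence of tolls that preserve both averages

We begin with the guarantee that we will show to be best possible. For finitely many sensitivities it is essentially contained in [8, 10]. The proof adapts Theorem 3.1 and Corollary 3.3 of [8] to arbitrary populations.

THEOREM 3.1. *Let $f$ be a flow with profile $X$ and congestion $g$.*

*(a) Some tolls have a Nash flow with congestion at most $g$ and profile $Y\preceq X$.*

*(b) Some signed tolls have a Nash flow with congestion $g$ whose profile $Y$ satisfies $A(Y)=A(X)$ and $B_0(Y)\le B_0(X)$. In an acyclic network these tolls can be taken nonnegative.*

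*Proof.* Let $\Pi$ be the polytope of vectors $m=(m^i_p)$ that distribute the measure of each commodity over its paths, and let $g(m)$ be the resulting congestion. Let $\Lambda_i(z)$ be the integral of $\alpha$ over the $z$ least sensitive units of commodity $i$. This function is convex with slopes in $[0,\alpha_{\max}]$, so it extends to a finite nondecreasing convex function on $\mathbb R$. For edge lengths $\ell\ge0$ put

$$\varphi(m,\ell)=\sum_i\int_0^\infty\Lambda_i\Big(\sum_{p\in\mathcal P_i:\ \ell_p>s}m^i_p\Big)\,ds .$$

Every flow $f'$ with path amounts $m$ satisfies $\int\alpha(a)\ell_{f'(a)}\,da\ge\varphi(m,\ell)$. Equality holds for the *sorted* flow, which within each commodity gives longer paths to less sensitive agents. The function $\varphi$ is continuous, convex in $m$, and nondecreasing in $\ell$ for $m\in\Pi$.

Let $F$ be the set of $m\in\Pi$ with $g(m)\le g$ and $\varphi(m,l(g(m)))\le B(X)$. It is compact and contains the path amounts of $f$. Choose $m^*\in F$ minimizing $\sum_eg_e(m)$, and put $g^*=g(m^*)$ and $\ell=l(g^*)$. Let $m'$ solve

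$$\text{minimize }\ \varphi(m,\ell)\quad\text{subject to }\ m\in\Pi,\ \ g(m)\le g^*. \tag{3.1}$$

Then $\varphi(m',l(g(m')))\le\varphi(m',\ell)\le\varphi(m^*,\ell)\le B(X)$. So $m'\in F$, and the choice of $m^*$ forces $g(m')=g^*$.

Program (3.1) has a finite convex objective and affine constraints, so it has Lagrange multipliers [15, Theorem 28.2]. That is, for some $\tau\ge0$, the vector $m'$ minimizes $\varphi(m,\ell)+\tau\cdot g(m)$ over $\Pi$. The sorted flow for $m'$ therefore minimizes $\int(\alpha(a)\ell_{f'(a)}+\tau_{f'(a)})\,da$ over all flows $f'$. Hence almost every agent uses a cheapest path. Since $\ell$ gives the actual latencies of this flow, it is a Nash flow. Its profile $Y$ has $B(Y)=\varphi(m',\ell)\le B(X)$ and $A(Y)=\sum_eg^*_el_e(g^*_e)\le A(X)$.

For (b), use (3.1) with $\ell=l(g)$ and the constraint $g(m)=g$. The multipliers are now signed, and we obtain $A(Y)=A(X)$ and $B(Y)\le B(X)$, hence $B_0(Y)\le B_0(X)$. If the graph has a topological numbering $\pi$, add a large common multiple of $\pi(w)-\pi(v)$ to the toll of each edge $(v,w)$. This makes the tolls nonnegative and changes no agent's preferences. □

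## 4 A matching lower bound

THEOREM 4.1. *Let $X,Y$ be profiles with $A(Y)<A(X)$ and $B(Y)<B(X)$, and let $\varepsilon>0$. There is a network in which*

1. *some flow has profile at most $X$, and*
2. *for all tolls, every Nash flow has profile at least $Y$ outside a set of measure at most $\varepsilon$.*

*Every commodity has exactly two paths, and every latency function is convex with at most two linear pieces. If also $B_0(Y)<B_0(X)$, then the network can be taken acyclic, with property 2 holding for signed tolls.*

We call the case $B_0(Y)<B_0(X)$ the *acyclic case*. After discretizing, we build a gadget with two routings, which realize $X$ and $Y$. Tolls cannot favor the first routing, because the second puts no more load on any edge. However, tolls can create a queue inside the gadget, and a queue can keep agents on the first routing. We therefore interleave many gadgets, so that nearly every agent who might benefit from a queue in her own gadget must wait in many queues elsewhere.

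LEMMA 4.1. *There are a power of two $k\ge2$, a partition of the agents into $k$ classes $I_i$ of equal measure, and numbers $x_i,y_i\ge0$ such that $x_i\le X$ and $y_i\ge Y$ on $I_i$, $\sum_iy_i\le\sum_ix_i$, and*

$$\Delta:=\frac1k\sum_i(\alpha_i^-x_i-\alpha_i^+y_i)>0 .$$

*Here $\alpha_i^-$ and $\alpha_i^+$ are the infimum and supremum of $\alpha$ on $I_i$. In the acyclic case we can have $\sum_iy_i=\sum_ix_i$.*

*Proof.* Fix a small $\eta>0$. Divide the agents into finitely many cells, on each of which $X$ and $Y$ are constant and $\alpha$ varies by at most $\eta$. Do this so that the set $\{\alpha\le\alpha_{\min}+\eta\}$, which has positive measure, is a union of cells. Cut as many classes of measure $1/k$ as possible out of each cell, and form the remaining classes from the leftovers. The measure of the leftovers tends to zero as $k$ grows.

Let $x_i$ be the minimum of $X$ on $I_i$, and $y_i$ the maximum of $Y$. As $k\to\infty$, the averages of the $x_i$ and of the $y_i$ tend to $A(X)$ and $A(Y)$, and

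$$\liminf\Delta\ge B(X)-B(Y)-\eta\,(A(X)+A(Y)).$$

So small $\eta$ and large $k$ suffice. In the acyclic case, pick a class on which $\alpha\le\alpha_{\min}+\eta$ and increase its $y_i$ until the two sums agree. Then $\liminf\Delta\ge B_0(X)-B_0(Y)-2\eta A(X)$, which is again positive for small $\eta$. □

**The gadget.** The underlying graph is a variant of the extra stage cube of Adams and Siegel [1], and we label it by the syndromes of a Hamming code.

Write $k=2^r$, and index the classes by the elements $b_1,\dots,b_k$ of $\mathbb F_2^r$. Let $\Gamma=\mathbb F_2^k$ have standard basis $v_1,\dots,v_k$, and let $c:\Gamma\to\mathbb F_2^r$ be the linear map with $c(v_t)=b_t$. Each class is the image of equally many $\gamma\in\Gamma$. For a fixed $\gamma$, the values $c(\gamma+v_t)$ run through every class once.

Put $v_0=v_{k+1}=0$ and $u_t=v_t+v_{t+1}$ for $0\le t\le k$. The gadget has a vertex $o_\gamma$ for each $\gamma\in\Gamma$. At each level $t=1,\dots,k$, it has a vertex for each pair $[\gamma]_t=\{\gamma,\gamma+u_t\}$. With $S=\sum_ix_i>0$, the connections are as follows.

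- For $1\le t\le k$ and $\gamma\in\Gamma$, the *link* $(t,\gamma)$ ends at $[\gamma]_t$. It starts at $[\gamma]_{t-1}$ if $t\ge2$, and at $o_{\gamma+v_1}$ if $t=1$. A link consists of two edges in series. The first has constant latency $x_{c(\gamma)}\,y_{c(\gamma+v_t)}/S$. The second is called a *gate*, and its latency is specified below.
- For each $\gamma$, an *extra edge* leads from $o_\gamma$ to $o_{\gamma+v_1}$. It has constant latency $x_{c(\gamma)}(1-\sum_iy_i/S)$.

In the acyclic case the extra edges have latency zero. We then delete them and identify $o_\gamma$ with $o_{\gamma+v_1}$, which makes the gadget acyclic.

LEMMA 4.2. *There are exactly two simple paths from $o_\gamma$ to $[\gamma]_k$. The path $P_\gamma$ uses the extra edge out of $o_\gamma$, if present, and the links $(t,\gamma)$. The path $Q_\gamma$ uses the links $(t,\gamma+v_t)$ and no extra edge. Not counting gates, their latencies are $x_{c(\gamma)}$ and $y_{c(\gamma)}$.*

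*Proof.* Such a path uses one link $(t,\gamma_t)$ at each level. Put $\gamma_0=\gamma_{k+1}=\gamma$. The links form a path of the required kind if and only if $\gamma_t+\gamma_{t+1}\in\{0,u_t\}$ for $0\le t\le k$.

These $k+1$ vectors sum to zero. Since $v_t$ occurs only in $u_{t-1}$ and $u_t$, either all of them are zero or none is. The first case gives $\gamma_t=\gamma$. The second gives $\gamma_t=\gamma+u_0+\dots+u_{t-1}=\gamma+v_t$.

The links of $P_\gamma$ contribute $x_{c(\gamma)}\sum_iy_i/S$, and the extra edge contributes the rest of $x_{c(\gamma)}$. The links of $Q_\gamma$ contribute $\sum_tx_{c(\gamma+v_t)}\,y_{c(\gamma)}/S=y_{c(\gamma)}$. □

Note that every link lies on exactly one of the paths $P_\gamma$ and exactly one of the paths $Q_\gamma$.

Each copy of the gadget will serve two kinds of agents. For every $\gamma$, a *team* of agents from class $c(\gamma)$ chooses between $P_\gamma$ and $Q_\gamma$, with no effect on the rest of their routes. All teams have the same measure $\mu$. Every other user of the copy is a *visitor*, who must cross one prescribed gate and uses nothing else in the copy.

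Let $g_e$ be $\mu$ plus the measure of the visitors of gate $e$. We set

$$l_e(z)=\frac q\delta\max(0,z-g_e),\qquad\text{where }\ q=\frac{\Delta}{2k\alpha_{\max}},\quad\delta=\frac{\varepsilon\mu}k .$$

A gate is *jammed* if its load exceeds $g_e+\delta$, that is, if its latency exceeds $q$.

LEMMA 4.3. *Consider a Nash flow for any tolls, which may be signed in the acyclic case. If a copy of the gadget has no jammed gate, then at least a $1-\varepsilon$ fraction of each of its teams $\gamma$ uses $Q_\gamma$.*

*Proof.* Suppose that every team puts positive measure on its path $P_\gamma$. The latency of $P_\gamma$ is at least $x_{c(\gamma)}$, and that of $Q_\gamma$ is at most $y_{c(\gamma)}+kq$. The equilibrium condition for an agent on $P_\gamma$ gives

$$\alpha^-_{c(\gamma)}x_{c(\gamma)}-\alpha^+_{c(\gamma)}y_{c(\gamma)}-\alpha_{\max}kq\ \le\ \tau_{Q_\gamma}-\tau_{P_\gamma}.$$

Average this over $\gamma$. The left side becomes $\Delta/2>0$. On the right, the tolls on links cancel. What remains is minus the average toll on the extra edges, or zero in the acyclic case. This is a contradiction.

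So if $s_\gamma$ denotes the measure of team $\gamma$ on $Q_\gamma$, some $s_\gamma$ equals $\mu$. The gate $e$ of link $(t,\gamma)$ has load $g_e-s_\gamma+s_{\gamma+v_t}$. It is not jammed, so $s_\gamma\ge s_{\gamma+v_t}-\delta$ for all $\gamma$ and $t$. Any two elements of $\Gamma$ differ in at most $k$ coordinates. Hence every $s_\gamma$ is at least $\mu-k\delta=(1-\varepsilon)\mu$. □

**Interleaving the gadgets.** Let $C=k2^k$ be the number of gates in the gadget. Choose positive integers $D\ge(\max Y)/q$ and $L\ge CD/\varepsilon$. For a large integer $M$, consider the grid $\Omega=\{1,\dots,M\}^L$, which has $N=M^L$ points. A *line* in direction $j$ is a set of $M$ points that agree outside coordinate $j$. There are $LN/M$ lines. Points will become commodities, and lines will become gadgets.

A *labeling* gives each point $\omega$ a *home* direction, an element $\gamma(\omega)\in\Gamma$, and a gate $e_j(\omega)$ for each direction $j$. The line through $\omega$ in its home direction is its *home line*.

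A *marking* selects some lines, and marks each of them with one gate. A point $\omega$ is *hit* in direction $j$ if its line in that direction is marked with $e_j(\omega)$. It *escapes* if its home line is marked and it is hit in fewer than $D$ of the other directions.

LEMMA 4.4. *If $M$ is large enough, there is a labeling such that*

*(i) for each line $\lambda$ and each $\gamma\in\Gamma$, at least $M/(2^{k+1}L)$ points $\omega$ have home line $\lambda$ and $\gamma(\omega)=\gamma$;*

*(ii) for every marking, at most $2\varepsilon N$ points escape.*

*Proof.* Choose all labels independently and uniformly. The count in (i) is binomial with mean $M/(2^kL)$. By the Chernoff bound, it is below half its mean with probability at most $\exp(-M/(2^{k+3}L))$. The number of pairs $(\lambda,\gamma)$ is polynomial in $M$, so (i) holds with probability tending to one.

Now fix a marking and a point $\omega$. Let $J$ be the set of directions in which the line through $\omega$ is marked. Let $H$ be the number of directions in which $\omega$ is hit, and let $H_j$ be this number with direction $j$ left out. A hit in direction $j\in J$ has probability $1/C$ and is independent of $H_j$. Therefore

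$$
\begin{aligned}
\Pr[\omega\text{ escapes}]&=\frac1L\sum_{j\in J}\Pr[H_j<D]
=\frac CL\sum_{j\in J}\Pr[\omega\text{ is hit in direction }j,\ H\le D]\\
&=\frac CL\,\mathbb E\big[H\cdot\mathbf 1_{H\le D}\big]\ \le\ \frac{CD}L\ \le\ \varepsilon .
\end{aligned}
$$

For a fixed marking, different points escape independently. By Hoeffding's inequality, more than $2\varepsilon N$ escape with probability at most $\exp(-2\varepsilon^2N)$. There are $(C+1)^{LN/M}=\exp(o(N))$ markings, so (ii) also holds with probability tending to one. □

*Proof of Theorem 4.1.* Fix a labeling as in Lemma 4.4, and take one copy of the gadget for each line. There are $2^kLN/M$ teams $(\lambda,\gamma)$. Divide class $i$ equally among the teams with $c(\gamma)=i$, so that each team has measure $\mu=M/(2^kLN)$. Divide team $(\lambda,\gamma)$ equally among the points with home line $\lambda$ and label $\gamma$. The agents given to a point $\omega$ form commodity $\omega$. By (i), its measure is at most $2/N$.

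Commodity $\omega$ has an *entry* and an *exit* in the gadget of each line through $\omega$. On its home line these are $o_{\gamma(\omega)}$ and $[\gamma(\omega)]_k$. On its line in any other direction $j$, they are the tail and head of the gate $e_j(\omega)$.

Add vertices $(\omega,0),\dots,(\omega,L)$. For each $j$, add an edge from $(\omega,j-1)$ to the entry of $\omega$ in direction $j$, and an edge from the corresponding exit to $(\omega,j)$. These edges have latency zero. Commodity $\omega$ travels from $(\omega,0)$ to $(\omega,L)$. The network is acyclic if the gadget is.

Any path of commodity $\omega$ passes through vertices $(\omega^0,0),\dots,(\omega^L,L)$, where $\omega^j$ agrees with $\omega^{j-1}$ outside coordinate $j$. As in a butterfly network, each coordinate has only one opportunity to change. Since $\omega^0=\omega^L=\omega$, every $\omega^j$ equals $\omega$. The path therefore crosses each of its $L$ gadgets from the entry of $\omega$ to the exit of $\omega$.

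A gate is the only edge leaving its tail, so the commodity is a visitor away from home. At home it has the two choices of Lemma 4.2. Thus it has exactly two paths, and every gadget is used in the way Lemma 4.3 assumes.

If all teams use their paths $P_\gamma$, every gate $e$ has load $g_e$ and latency zero. An agent of class $i$ then has latency $x_i\le X$. This proves property 1.

Now take any tolls and any Nash flow. Mark each line whose gadget has a jammed gate with one such gate. There are three kinds of commodities.

- The home line is unmarked. By Lemma 4.3, all agents of such commodities, apart from a set of total measure at most $\varepsilon$, use their path $Q_\gamma$. Their latency is at least $y_{c(\gamma)}\ge Y$.
- The home line is marked and the point does not escape. Its agents cross at least $D$ jammed gates, so their latency is at least $Dq\ge\max Y$.
- The point escapes. By (ii), these commodities have total measure at most $2\varepsilon N\cdot2/N=4\varepsilon$.

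This proves property 2 with $5\varepsilon$ in place of $\varepsilon$, which suffices. □

## 5 A characterization of enforceable objectives

The two preceding theorems determine the worst case for every objective.

THEOREM 5.1. *For every objective $W$ and every profile $X$,*

$$\sup_G\ \mathrm{TOLL}_W(G)=\sup\{W(Y):\ Y\preceq X\}, \tag{5.1}$$

*where $G$ ranges over the networks that have a flow with profile at most $X$.*

*Suppose that $B_0(X)>0$. If signed tolls are allowed, or if $G$ is required to be acyclic, the same identity holds with $B_0$ replacing $B$ in the definition of $\preceq$.*

*Proof.* Theorem 3.1(a) shows that the left side is at most the right. The converse is trivial if $X=0$. Otherwise $A(X)$ and $B(X)$ are positive. Let $Y\preceq X$ and $c<W(Y)$, and take $\varepsilon$ from Fact 2.1. Theorem 4.1 applies to $X$ and $(1-\varepsilon)Y$, and gives a network with $\mathrm{TOLL}_W\ge c$. The second statement follows in the same way from Theorem 3.1(b) and the acyclic case of Theorem 4.1. □

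COROLLARY 5.1. *Let $W$ be an objective and $1\le\rho<\infty$. Then $\mathrm{TOLL}_W\le\rho\cdot\mathrm{OPT}_W$ in every network if and only if $W(Y)\le\rho W(X)$ whenever $Y\preceq X$. In particular, $\mathrm{TOLL}_W=\mathrm{OPT}_W$ in every network if and only if*

$$W(Z)=\Phi(A(Z),B(Z))$$

*for a function $\Phi$ that is nondecreasing in the coordinatewise order on the set of attained pairs.*

*Proof.* For sufficiency, apply Theorem 3.1(a) to each flow. If instead $Y\preceq X$ and $W(Y)>\rho W(X)$, then (5.1) gives a network with $\mathrm{TOLL}_W>\rho W(X)\ge\rho\cdot\mathrm{OPT}_W$. For $\rho=1$, the condition says exactly that $W$ is determined by $(A,B)$ and is monotone in this pair. □

For weighted averages, the loss is the multiplicative distance from the weights to a nonnegative combination of $1$ and $\alpha$.

COROLLARY 5.2. *Let $W(Z)=\int wZ$, where $\alpha$ and the weight $w\ge0$ take finitely many values. Then $\mathrm{TOLL}_W\le\rho\cdot\mathrm{OPT}_W$ in every network if and only if $w\le\kappa_1+\kappa_2\alpha\le\rho w$ for some $\kappa_1,\kappa_2\ge0$.*

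*Proof.* Take as nonnegative variables the integrals of $X$ and of $Y$ over the level sets of $(\alpha,w)$. The condition of Corollary 5.1 says that $A(X)-A(Y)\ge0$ and $B(X)-B(Y)\ge0$ imply $\rho W(X)-W(Y)\ge0$. By Farkas' lemma, this holds if and only if, for some $\kappa_1,\kappa_2\ge0$, the form

$$\rho W(X)-W(Y)-\kappa_1(A(X)-A(Y))-\kappa_2(B(X)-B(Y))$$

has nonnegative coefficients. These coefficients are $\rho w-\kappa_1-\kappa_2\alpha$ and $\kappa_1+\kappa_2\alpha-w$. □

EXAMPLE 1. Let the sensitivities be $1,s^2,s^4$ with $s>1$, and let $w=\sqrt\alpha$. The worst-case loss is exactly $\rho=(s+1/s)/2$. The function $\kappa(\alpha)=(s^2+\alpha)/(2s)$ attains this value. Conversely, any affine $\kappa$ with $w\le\kappa\le\rho w$ satisfies

$$s\le\kappa(s^2)=\frac{s^2\kappa(1)+\kappa(s^4)}{s^2+1}\le\frac{2\rho s^2}{s^2+1}.$$

EXAMPLE 2. The following choices use only that $\alpha$ is nondecreasing, so they work for every population. Let $s>0$ be small.

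- *Deadlines.* Let $X=1$, and let $Y$ be $1+s$ on $(0,1-s]$ and zero elsewhere. Each average of $Y$ is at most $1-s^2$ times that of $X$. By Theorem 4.1 there is a network in which everybody can arrive by time $1$, but under any tolls at least a $1-2s$ fraction arrives later.
- *The median.* Let $X$ be $4$ on $(3/4,1]$ and zero elsewhere, and let $Y=1$. Then $Y\preceq X$. So there is a network in which the optimal median is $0$, but under any tolls the median is at least $1-s$.
- *Norms.* Let $X=1$, and let $Y$ be $1/s$ on $(0,s]$ and zero elsewhere. Then $Y\preceq X$. So the loss is unbounded for the $L^p$ norm whenever $1<p\le\infty$.

If the population is not homogeneous, the same comparisons hold for $B_0$, and $B_0(X)>0$. All three conclusions then persist with signed tolls in acyclic networks.

## 6 Tight bounds in terms of the size of the network

For norms, the loss becomes finite when the number $n\ge2$ of vertices is bounded. Put $h=n-1$.

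A *symmetric norm* is a rearrangement-invariant Banach function norm on $(0,1]$ in the sense of [4]. Such a norm has the Fatou property, so it is an objective. We use the Hardy–Littlewood–Pólya principle [4, Chapter 2, Section 4] in the following form: if $\int(Y-t)_+\le\int(Y'-t)_+$ for all $t\ge0$, then $W(Y)\le W(Y')$ for every symmetric norm $W$. Here $z_+=\max(z,0)$.

Let $X^*$ be the nonincreasing rearrangement of a profile $X$, extended by zero beyond $1$, and put

$$X^{[h]}(a)=h\,X^*(ha).$$

This profile places the same total delay on $h$ times fewer agents.

Our examples are *chains*. A chain has vertices $0,\dots,h$, and its *stage* $j$ is a set of parallel edges from $j-1$ to $j$. Suppose that in a Nash flow for signed tolls, agents $a,a'$ use edges $e,e'$ of the same stage. Adding their equilibrium conditions gives the familiar sorting property [5, 8]

$$(\alpha(a)-\alpha(a'))\,\big(l_e(f_e)-l_{e'}(f_{e'})\big)\le0 . \tag{6.1}$$

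THEOREM 6.1. *Let $W$ be a symmetric norm, and put $\rho_n=\sup_{X\ne0}W(X^{[h]})/W(X)$. Every network with $n$ vertices satisfies $\mathrm{TOLL}_W\le\rho_n\cdot\mathrm{OPT}_W$. If $\alpha$ is strictly increasing, then $\rho_n$ cannot be lowered, even for single-commodity chains with signed tolls.*

*Proof.* Take a flow with profile $X$ and congestion $g$. Let $Y$ and $g'\le g$ be the profile and congestion given by Theorem 3.1(a). For any $t\ge0$ and any collection of at most $h$ nonnegative numbers $\ell_e$,

$$\Big(\sum\ell_e-t\Big)_+\le\sum(\ell_e-t/h)_+\le\Big(\sum\ell_e-t/h\Big)_+ .$$

Apply the first inequality to the paths of the Nash flow, and the second to the paths of the original flow. This gives

$$\int(Y-t)_+\le\sum_eg'_e\big(l_e(g'_e)-t/h\big)_+\le\sum_eg_e\big(l_e(g_e)-t/h\big)_+\le\int(X-t/h)_+ .$$

The last integral equals $\int(X^{[h]}-t)_+$. Hence $W(Y)\le W(X^{[h]})\le\rho_nW(X)$.

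For the lower bound, let $X\neq0$ take the values $\xi_1,\dots,\xi_R$ on sets of measure $m_1,\dots,m_R$. Put $H=\max_i\xi_i$, and let $\delta>0$. Each stage has $R+1$ edges, with latencies $\xi+H(z-\nu)_+/\delta$ at load $z$, where $(\xi,\nu)$ ranges over

$$(\xi_1,m_1/h),\ \dots,\ (\xi_R,m_R/h),\ (0,1-1/h).$$

All agents travel from $0$ to $h$. Split the $i$th level set of $X$ into $h$ equal parts. Send its $j$th part over edge $i$ in stage $j$, and over the last edge in every other stage. Each edge then has load $\nu$, so this flow has profile $X$.

Now let $Z_j(a)$ be the latency of agent $a$ in stage $j$ of a Nash flow. By (6.1), $Z_j$ is nonincreasing. For $0\le t<H$, an edge with latency at most $t$ has $\xi\le t$ and load at most $\nu+\delta$. Writing $|\cdot|$ for measure and $\delta'=(R+1)\delta$, we get

$$|\{Z_j>t\}|\ \ge\ |\{X>t\}|/h-\delta' .$$

It follows that $Z_j(a)\ge X^*(h(a+\delta'))$ almost everywhere. Summing over the stages, the latency of agent $a$ is at least $X^{[h]}(a+\delta')$. This equals $X^{[h]}(a)$ outside a set whose measure tends to zero with $\delta$. By Fact 2.1, for any $c<W(X^{[h]})$ and small enough $\delta$, every Nash flow has value above $c$. □

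Evaluating $\rho_n$ gives $(n-1)^{1-1/p}$ for the $L^p$ norm, and $n-1$ for maximum latency. For the average latency of the worst-off $\beta$ fraction of the agents, it gives $\min(n-1,1/\beta)$.

For maximum latency, the lower bound needs neither distinct sensitivities nor latency functions with a threshold.

THEOREM 6.2. *For every population that is not homogeneous, the worst-case value of $\mathrm{TOLL}/\mathrm{OPT}$ for maximum latency over networks with $n$ vertices is exactly $n-1$. The lower bound holds for single-source chains in which every latency is proportional to the load, even with signed tolls.*

*Proof.* The upper bound is Theorem 6.1. For the lower bound we may assume $h\ge2$. Choose intervals $I,J$ of agents, of positive measure, such that every sensitivity in $I$ is smaller than every sensitivity in $J$. Let $\eta>0$ be small.

Commodity $j$ travels from vertex $0$ to vertex $j$. For $2\le j\le h$ its measure is $d_j=\eta^{2(j-1)}$. Commodity $h$ is drawn from $I$, and commodities $2,\dots,h-1$ are drawn from $J$. Commodity $1$ consists of everybody else, and has measure $d_1\ge1/2$. Every stage $j$ has a *wide* edge with latency $z/d_j$. Every stage $j<h$ also has a *narrow* edge with latency $z/(\eta d_j)$.

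Route commodity $j$ over narrow edges before stage $j$, and over the wide edge in stage $j$. Every wide edge then has latency $1$. The narrow edge of stage $j$ has load $\sum_{i>j}d_i\le4\eta^2d_j$, and so has latency at most $4\eta$. Thus $\mathrm{OPT}\le1+4h\eta$.

Consider a Nash flow for any signed tolls, and suppose that its maximum latency is at most $h$. The narrow edge of stage $j<h$ then has load at most $h\eta d_j$. So the wide edge has latency at least $1-h\eta$. It also carries a positive measure of agents from $J$: for $j\ge2$ because $h\eta<1$, and for $j=1$ because $h\eta<|J|$.

By (6.1), the agents of commodity $h$ have latency at least $1-h\eta$ in every stage $j<h$. They have latency $1$ in stage $h$. Every Nash flow therefore has maximum latency at least $h(1-h\eta)$, and the ratio tends to $h=n-1$ as $\eta\to0$. □

We do not know the analogue of Corollary 5.1 when the networks are restricted to a single commodity, or to polynomial latencies of a fixed degree.
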